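# An extrapolated quasi-Monte Carlo method of infinite order for nondegenerate weighted expected residual problems with analytic data

Claude

*Autonomous unpublished manuscript*

*Keywords:* Stochastic variational inequality; Quasi-Monte Carlo method; Extrapolation; Stationary point; Rate of convergence

**Abstract.** Lu and Li proved that optimal solutions and stationary points of a quasi-Monte Carlo approximation of the weighted expected residual minimization (WERM) problem converge. We show that the error of this approximation with $N$ nodes need not be $o(N^{-2})$, even for a strongly monotone affine problem. We remove this limitation by smoothing the gap function with a logarithmic barrier and extrapolating with explicit, problem-independent coefficients. Suppose that the constraints are analytic and strictly feasible, the mapping is smooth and depends analytically on the random vector, and that vector has a smooth density on a cube. Then bounded sequences of optimal solutions or stationary points of the new approximation approach the true ones faster than every power of $1/N$, provided their accumulation points satisfy a second-order regularity condition. If instead the noise has full rank and its density is flat at the boundary, the same rate holds for optimal values and stationarity residuals, with no condition on the solutions.

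## 1. Introduction

Variational inequalities describe equilibria in traffic networks, markets and mechanics, and their data are often random. A single decision will rarely solve the inequality for almost every realization, so a deterministic substitute is needed. A common choice, introduced for complementarity problems by Chen and Fukushima [7], is to minimize an expected residual.

Luo and Lin [18,19] used the regularized gap function as the residual and proved the convergence of a quasi-Monte Carlo approximation. Ma et al. [20] treated affine problems with a nonlinear perturbation. Lu and Li [17] proposed the WERM problem, which combines the first two moments of the gap. Their main result is that optimal solutions and stationary points of its quasi-Monte Carlo approximation converge to those of the WERM problem. Related consistency theorems are given in [8,21].

The speed of convergence is a harder question, because the integrand involves a projection and its gradient has kinks. Monte Carlo sampling gives solution errors of order $N^{-1/2}$ under second-order conditions [3]. For scrambled nets, rates of fixed algebraic order are known for jumps and kinks [12,16]. In two-stage programming, Heitsch, Leövey and Römisch [13] justify a rate close to $N^{-1}$ when the effective dimension is low. Preintegration [11] can remove a kink completely when it is the zero set of one function that is monotone in one variable. A projection, however, usually has many intersecting kinks, and they may be curved or degenerate.

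In this paper we obtain convergence of infinite order without locating the kinks. At each node we evaluate the gap function at $O((\log N)^{2/3})$ points of the central path of the projection problem, and we combine the values linearly. Write $O(N^{-\infty})$ for a quantity that is $O(N^{-K})$ for every $K$. Under the analyticity, smoothness and cubature assumptions (A1)–(A3) below, we prove the following for bounded sequences of optimal solutions or stationary points of the resulting problem.

1. Their accumulation points are optimal or stationary, respectively, as in [17].
2. If these accumulation points are regular (Definition 4.1), the distance to the true optimal or stationary set is $O(N^{-\infty})$. Regularity is automatic for uniformly strongly monotone affine problems with a small regularization parameter and a positive weight on the first moment.
3. If the noise is nondegenerate (condition (N) in Section 3), the error in the optimal value and the stationarity residual are $O(N^{-\infty})$, whatever the structure of the solution set.

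The approximation has to be modified to reach these rates. For any prescribed sequence of rules with nonnegative weights, the unmodified approximation fails to have error $o(N^{-2})$ on a simple problem covered by item 2.

Several ingredients are known. Extrapolation along barrier trajectories goes back to Fiacco and McCormick [9], and barrier smoothing is used for stochastic programs in [6]. Smoothing has been combined with Richardson extrapolation [22] in optimization [2] and for nearly singular integrals [4]. Our expansion of the smoothing error follows the resolution-of-singularities method of Atiyah [1] and Jeanquartier [15]. The exponents in this expansion are unknown rational numbers that depend on the problem. Our coefficients eventually cancel each of them, while the sum of the absolute values of the coefficients tends to one. The latter property preserves curvature and lets us pass from integrals to solutions.

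Section 2 gives the setting and a result from analytic geometry. Section 3 studies the smoothed problem and constructs its discrete approximation. Section 4 contains the convergence theorems and the lower bound.

## 2. Preliminaries

Let $S\subseteq\mathbb R^n$ be nonempty, closed and convex, and let $\omega$ have density $\rho$ on $\Omega=[0,1]^m$. The stochastic variational inequality asks for $x\in S$ such that, almost surely, $(y-x)^\top F(x,\omega)\ge0$ for all $y\in S$.

Fix $\alpha>0$ and a symmetric positive definite matrix $G$, and write $\langle u,v\rangle_G=u^\top Gv$. The regularized gap function [10] is
$$g(x,\omega)=\max_{y\in S}\Big\{(x-y)^\top F(x,\omega)-\frac\alpha2\|x-y\|_G^2\Big\}.$$
It is nonnegative for $x\in S$. The maximizer $H(x,\omega)$ is the $G$-projection onto $S$ of
$$z(x,\omega)=x-\alpha^{-1}G^{-1}F(x,\omega).$$
With $\nabla F$ denoting the transposed Jacobian in $x$, we have $\nabla_xg=F+(\nabla F-\alpha G)(x-H)$.

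For $\lambda\in[0,1]$ put $\Phi(t)=\lambda t+(1-\lambda)t^2$. The WERM problem is
$$\min_{x\in S}\ \theta(x):=\int_\Omega\Phi(g(x,\omega))\rho(\omega)\,d\omega. \tag{1}$$
Its optimal value and optimal set are $\theta^*$ and $S^*$. A point $x\in S$ is *stationary* if
$$\operatorname{Res}(x):=\operatorname{dist}\big(0,\nabla\theta(x)+\mathcal N_S(x)\big)$$
vanishes, where $\mathcal N_S$ is the normal cone. Given nodes $\omega_j\in\Omega$ and weights $w_j\ge0$, the usual approximation is
$$\min_{x\in S}\ \sum_{j=1}^Nw_j\rho(\omega_j)\Phi(g(x,\omega_j)). \tag{2}$$
The quasi-Monte Carlo approximation corresponds to $w_j=1/N$.

We make the following assumptions throughout.

**(A1)** $S=\{y\in L:A(y)\succeq0\}$, where $L$ is an affine subspace and $A$ is a real analytic map from $\mathbb R^n$ to the symmetric $l\times l$ matrices. Each function $u^\top A(\cdot)u$ is concave, and $A(\hat y)\succ0$ for some $\hat y\in L$.

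**(A2)** $\rho\in C^\infty(\Omega)$. For some open $U\supset\Omega$, the derivatives $\partial_x^\beta\partial_\omega^\gamma F$ with $|\beta|\le2$ and arbitrary $\gamma$ exist and are continuous on $\mathbb R^n\times U$. Each $F(x,\cdot)$ is real analytic on $U$.

**(A3)** There is $\sigma>0$ such that, for every integer $r\ge1$,
$$\Big|\sum_{j=1}^Nw_jf(\omega_j)-\int_\Omega f\Big|\le C_rN^{-\sigma r}\|f\|_{C^r(\Omega)}\qquad(f\in C^\infty(\Omega)).$$

Assumption (A1) covers all nonempty polyhedra, second-order and semidefinite cones, and finite systems of analytic convex inequalities satisfying Slater's condition.

Assumption (A3) holds for suitable periodized lattice rules [23]. For example, let $b=\lfloor N^{1/m}\rfloor$ and take the $N$-point lattice rule with generator $(1,b,\dots,b^{m-1})$. For an integer vector $h$ with $0<\|h\|_\infty<b$ we have $0<|\sum_i h_ib^{i-1}|<N$. The rule is therefore exact for trigonometric polynomials of coordinate degree below $b$. In each coordinate, substitute a smooth increasing bijection of $[0,1]$ whose derivative vanishes to infinite order at both ends. The transformed integrand is smooth and periodic, and Jackson's theorem gives (A3) with $\sigma=1/m$.

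We need Hironaka's theorems on desingularization and normal crossings [14] (see also [5]) in the following form.

**Lemma 2.1.** *Let $O\subseteq\mathbb R^{d+e}$ be open, and let $f:O\to\mathbb R^d$ and $h_1,\dots,h_J:O\to\mathbb R$ be real analytic. Suppose that*
$$\Gamma=\{f=0,\ h_1>0,\dots,h_J>0\}$$
*is nonempty and relatively compact in $O$, and that $Df$ has rank $d$ on $\Gamma$. Then there are an $e$-dimensional real analytic manifold $\mathcal M$ and a proper analytic map $\pi$ from $\mathcal M$ to a neighborhood of $\overline\Gamma$ such that:*

*(a) $f\circ\pi=0$, and $\pi$ maps $\pi^{-1}(\Gamma)$ diffeomorphically onto $\Gamma$;*

*(b) every point of $\mathcal M$ is the origin of analytic coordinates in which each $h_j\circ\pi$ is a monomial times a nonvanishing analytic function.*

## 3. Properties of the smoothed problem and its discrete approximation

### 3.1. Barrier smoothing

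The function $B(y)=-\log\det A(y)$ is convex on $S^\circ=\{y\in L:A(y)\succ0\}$. For $\mu>0$ let
$$\psi_\mu(z)=\min_{y\in S^\circ}\Big\{\frac\alpha2\|y-z\|_G^2+\mu B(y)\Big\}.$$
The objective is strongly convex and tends to infinity at the relative boundary of $S^\circ$, so it has a unique minimizer $Y_\mu(z)$. Put $b_\mu(z)=\mu B(Y_\mu(z))$. For $\mu=0$, let $Y_0$ be the $G$-projection onto $S$, and set $b_0=0$ and $\psi_0(z)=\frac\alpha2\|Y_0(z)-z\|_G^2$. Define
$$g_\mu(x,\omega)=\frac\alpha2\|x-z(x,\omega)\|_G^2-\psi_\mu(z(x,\omega)),\qquad \theta_\mu(x)=\int_\Omega\Phi(g_\mu(x,\omega))\rho(\omega)\,d\omega .$$
Completing the square shows that $g_0=g$.

**Lemma 3.1.** *The map $Y_\mu(z)$ is analytic in $(z,\mu)$ for $\mu>0$. Uniformly for $z$ in a compact set and $0<\mu\le1$:*

*(a) $\|Y_\mu-Y_0\|+|b_\mu|\le C\sqrt\mu$;*

*(b) $DY_\mu=\alpha P_\mu G$, where $P_\mu(z)$ is symmetric and $0\preceq P_\mu\preceq(\alpha G)^{-1}$;*

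*(c) $\|D^r\psi_\mu\|\le C_r\mu^{-2r}$ for all $r\ge0$.*

**Proof.** Write $Y=Y_\mu(z)$. By optimality and concavity, for all $y\in L$,
$$\alpha\langle Y-z,y-Y\rangle_G=\mu\operatorname{tr}\big(A(Y)^{-1}DA(Y)[y-Y]\big)\ge\mu\operatorname{tr}\big(A(Y)^{-1}A(y)\big)-l\mu .$$
Taking $y=Y_0$ gives
$$\alpha\|Y-Y_0\|_G^2+\alpha\langle Y_0-z,Y-Y_0\rangle_G\le l\mu. \tag{3}$$
The second term is nonnegative, so $\|Y-Y_0\|\le C\sqrt\mu$. In particular, $Y$ is bounded. Taking $y=\hat y$ now gives $\|A(Y)^{-1}\|\le C/\mu$. Hence $|b_\mu|\le C\mu(1+|\log\mu|)$, which proves (a).

Write $L=\hat y+V\mathbb R^d$ with $\alpha V^\top GV=I$, and put $\tilde B(v)=B(\hat y+Vv)$. Then $Y=\hat y+Vv$ is characterized in $S^\circ$ by
$$v+\mu\nabla\tilde B(v)=\alpha V^\top G(z-\hat y). \tag{4}$$
The Jacobian $I+\mu\nabla^2\tilde B$ is at least $I$. The implicit function theorem gives analyticity and (b), with
$$P_\mu=V(I+\mu\nabla^2\tilde B)^{-1}V^\top .$$

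The bound on $A(Y)^{-1}$ yields $\|D^j(\mu\nabla\tilde B)(v)\|\le C_j\mu^{-j}$. We claim that $\|D^rv\|\le C_r\mu^{-2(r-1)}$ for $r\ge1$. This is clear for $r=1$. For $r\ge2$, differentiating (4) expresses $(I+\mu\nabla^2\tilde B)D^rv$ as a linear combination of terms
$$D^j(\mu\nabla\tilde B)[D^{r_1}v,\dots,D^{r_j}v],\qquad j\ge2,\quad r_i\ge1,\quad \textstyle\sum_i r_i=r .$$
By induction each term is $O(\mu^{-j-2(r-j)})=O(\mu^{-2(r-1)})$, which proves the claim. Since $\nabla\psi_\mu=\alpha G(z-Y_\mu)$, part (c) follows. ∎

With $Y=Y_\mu(z(x,\omega))$, differentiation gives
$$\nabla_xg_\mu=F+(\nabla F-\alpha G)(x-Y)\qquad(\mu\ge0), \tag{5}$$
$$\nabla_x^2g_\mu=T(x,\omega,Y)+(\nabla F-\alpha G)P_\mu(\nabla F-\alpha G)^\top\qquad(\mu>0), \tag{6}$$
where
$$T(x,\omega,y)=\nabla F+\nabla F^\top-\alpha G+\sum_{i=1}^n(x_i-y_i)\nabla_x^2F_i .$$
In particular, the Hessians of $\Phi(g_\mu)$ and $\theta_\mu$ are bounded on compact sets, uniformly in $0<\mu\le1$.

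### 3.2. Expansion of the smoothing error

The next lemma requires no transversality between the map $\zeta$ and the kinks of the projection.

**Lemma 3.2.** *Let $Z\subset\mathbb R^e$ be a closed cube, let $\zeta$ be an analytic map from a neighborhood of $Z$ to $\mathbb R^n$, and let $\Pi$ be a polynomial on $\mathbb R^{n+1}$. Put*
$$f_\mu(\xi)=\Pi\big(Y_\mu(\zeta(\xi)),b_\mu(\zeta(\xi))\big).$$
*There are integers $q,\nu\ge1$ and $\bar\mu>0$ with the following property. For each integer $K\ge1$ there are $C$ and $r$ such that, for every $p\in C^\infty(Z)$ and suitable numbers $t_{j,i}(p)$,*
$$\Big|\int_Z(f_\mu-f_0)p\,d\xi-\sum_{j=1}^{qK}\sum_{i=0}^{\nu-1}t_{j,i}(p)\,\mu^{j/q}\log^i\mu\Big|\le C\|p\|_{C^r}\,\mu^K\qquad(0<\mu\le\bar\mu).$$

**Proof.** *Step 1: resolving the family of central paths.* Let $\delta(v)=\det A(\hat y+Vv)$. Multiplying (4) by $\delta$ gives the system
$$\delta(v)\big(v-\alpha V^\top G(\zeta(\xi)-\hat y)\big)-\mu\nabla\delta(v)=0,$$
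which is analytic in $(\xi,v,\mu)$, also at $\mu=0$. Let $\Gamma$ be the set of its solutions for which $\xi\in\operatorname{int}Z$, $0<\mu<1$, and all leading principal minors of $A(\hat y+Vv)$ are positive.

The set $\Gamma$ is the graph of the solution of (4) over $\operatorname{int}Z\times(0,1)$. It is bounded by Lemma 3.1(a). On $\Gamma$ the $v$-Jacobian of the system is $\delta(I+\mu\nabla^2\tilde B)$, which is invertible. So Lemma 2.1 applies and gives a manifold of dimension $e+1$. Both $\mu$ and $\delta$ are among the functions $h_j$.

The set $\overline{\pi^{-1}(\Gamma)}\cap\{\mu\circ\pi=0\}$ is compact. At each of its points choose coordinates $u$ as in Lemma 2.1(b). The monomial belonging to $\mu\circ\pi$ is nonconstant. Absorbing a root of the nonvanishing factor into one coordinate, we may assume that $\mu\circ\pi=\pm u^a$ with $a\ne0$. This change preserves property (b).

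In a small coordinate cube, each $h_j\circ\pi$ has constant sign on each open orthant. Thus $\pi^{-1}(\Gamma)$ is there a union of orthants, up to a null set. Reflect each such orthant onto the positive one. On it,
$$\mu=u^a,\qquad \log\delta=\sum_i d_i\log u_i+\text{an analytic function}.$$
The Jacobian determinant of $u\mapsto(\xi,\mu)$ is analytic on the cube and does not vanish on the orthant. Its absolute value is therefore also the restriction of an analytic function.

Choose finitely many of these cubes and a subordinate smooth partition of unity. By compactness, there is $\bar\mu\in(0,1/2)$ such that the partition sums to one on $\pi^{-1}(\Gamma)\cap\{\mu\le2\bar\mu\}$.

*Step 2: the Mellin transform.* Let $\chi$ be smooth, equal to $1$ on $(-\infty,\bar\mu]$ and to $0$ on $[2\bar\mu,\infty)$. Put
$$I(\mu)=\chi(\mu)\int_Zf_\mu p\,d\xi,\qquad \hat I(s)=\int_0^\infty I(\mu)\mu^{s-1}d\mu .$$
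Since $I$ is bounded, $\hat I$ is holomorphic for $\operatorname{Re}s>0$. By Step 1, for $\operatorname{Re}s>1$ it is a finite sum of integrals
$$\int_{\mathbb R_+^{e+1}}\eta(u)\prod_iu_i^{s_i-1}(\log u_i)^{\gamma_i}\,du,\qquad s_i=a_i(s-1)+1. \tag{7}$$
Here $|\gamma|\le\deg\Pi$. The function $\eta$ is smooth on the closed orthant, is supported in a fixed compact set, and satisfies $\|\eta\|_{C^r}\le C_r\|p\|_{C^r}$ for all $r$.

Regard the $s_i$ for a moment as independent variables. When $\gamma=0$, integrating by parts $\kappa$ times in each variable turns (7) into
$$\prod_i\frac{(-1)^\kappa}{s_i(s_i+1)\cdots(s_i+\kappa-1)}\int_{\mathbb R_+^{e+1}}\big(\partial_1^\kappa\cdots\partial_{e+1}^\kappa\eta\big)\prod_iu_i^{s_i+\kappa-1}\,du .$$
The last integral is holomorphic when all $\operatorname{Re}s_i>-\kappa$. The formula for general $\gamma$ follows by differentiating in the $s_i$.

Let $q$ be a common multiple of all positive exponents $a_i$ in all the charts, and let $\nu=e+1+\deg\Pi$. Take $\kappa=(K+2)q$ and $r=(e+1)\kappa$. The formula continues $\hat I$ meromorphically to $\operatorname{Re}s\ge-K-1$, with poles in $q^{-1}\mathbb Z$ of order at most $\nu$. Since $a\ne0$ and $\kappa\geq 2$, it also gives
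$$|\hat I(s)|\le C\|p\|_{C^r}(1+|\operatorname{Im}s|)^{-2}$$
for $-K-1\le\operatorname{Re}s\le2$, at distance at least $1/(2q)$ from $q^{-1}\mathbb Z$.

*Step 3: inversion.* Apply Mellin inversion on $\operatorname{Re}s=2$ and move the line to $\operatorname{Re}s=-K-1/(2q)$. The new line contributes $O(\|p\|_{C^r}\mu^K)$. The residues are linear combinations of $\mu^{j/q}\log^i\mu$ with $0\le j\le qK$ and $i<\nu$. By Lemma 3.1(a), $I(\mu)\to\int_Zf_0p$ as $\mu\to0$. The terms with $j=0$ must therefore reduce to this constant. ∎

### 3.3. The discrete approximation

Let $k=k(N)$ be the largest nonnegative integer with $2^{k^6}\le N^{\sigma/8}$, and put $\tau=2^{-k^2}$. Define coefficients $c_i$ and smoothing parameters $\mu_i$ by
$$R(t)=\prod_{q=1}^k\prod_{j=1}^{k^2}\Big(\frac{t-\tau^{j/q}}{1-\tau^{j/q}}\Big)^k=\sum_{i=0}^{k^4}c_it^i,\qquad \mu_i=N^{-\sigma/8}\tau^i .$$
An empty product equals one. Note that $k\to\infty$ and $N^{-\sigma/4}\le\mu_i\le N^{-\sigma/8}$. Our approximation of (1) is
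$$\min_{x\in S}\ \theta^N(x):=\sum_{j=1}^Nw_j\rho(\omega_j)\sum_{i=0}^{k^4}c_i\,\Phi\big(g_{\mu_i}(x,\omega_j)\big). \tag{8}$$
Evaluating $\theta^N$ and its gradient requires $k^4+1=O((\log N)^{2/3})$ points on one central path for each node. The numbers $c_i$ and $\mu_i$ depend only on $N$ and $\sigma$.

**Lemma 3.3.** *We have $\sum_ic_i=1$ and $\sum_i|c_i|\to1$ as $N\to\infty$. For every rational $a>0$ and integer $b\ge0$,*
$$\sum_ic_i\mu_i^a\log^b\mu_i=0\quad\text{for all large }N .$$

**Proof.** Clearly $R(1)=1$. Each $\tau^{j/q}$ is at most $2^{-k}$, so for $k\ge1$,
$$1\le\sum_i|c_i|\le\Big(\frac{1+2^{-k}}{1-2^{-k}}\Big)^{k^4}\longrightarrow1 .$$
For large $k$, the number $a$ is one of the fractions $j/q$ in the product. The function $s\mapsto\sum_ic_i\mu_i^s=\mu_0^sR(\tau^s)$ then has a zero of order at least $k>b$ at $s=a$. Differentiate $b$ times. ∎

We call the noise *nondegenerate* on a compact set $X\subset\mathbb R^n$ if the following holds.

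**(N)** The extension of $\rho$ by zero belongs to $C^\infty(\mathbb R^m)$, and $D_\omega F(x,\omega)$ has rank $n$ on $X\times\operatorname{supp}\rho$.

The rank condition holds, for example, if $\omega=(\omega',\omega'')$ and $F=F_0(x,\omega')+\omega''$.

**Theorem 3.4.** *Assume (A1)–(A3), let $X\subset\mathbb R^n$ be compact, and put*
$$\varepsilon_N(x)=|\theta^N(x)-\theta(x)|+\|\nabla\theta^N(x)-\nabla\theta(x)\|.$$

*(a) $\sup_X\varepsilon_N=O(N^{-\sigma/16})$.*

*(b) $\varepsilon_N(x)=O(N^{-\infty})$ for every fixed $x$.*

*(c) If (N) holds on $X$, then $\sup_X\varepsilon_N=O(N^{-\infty})$.*

**Proof.** By Lemma 3.1(c), for $x\in X$ and $|\beta|\le2$, the $C^r(\Omega)$ norm of $\rho\,\partial_x^\beta\Phi(g_\mu(x,\cdot))$ is $O(\mu^{-2(r+2)})$. At $\mu=\mu_i$ its cubature error is therefore $O(N^{-\sigma r+\sigma(r+2)/2})$. Since $r$ is arbitrary and $\sum_i|c_i|$ is bounded,
$$\sup_{x\in X}\Big|\partial^\beta\Big(\theta^N-\sum_ic_i\theta_{\mu_i}\Big)(x)\Big|=O(N^{-\infty})\qquad(|\beta|\le2). \tag{9}$$
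It remains to estimate $\sum_ic_i(\theta_{\mu_i}-\theta)$ and its gradient.

By the definition of $g_\mu$ and (5), the function $\theta_\mu(x)$ and each of its first derivatives is a finite sum of integrals
$$\int_\Omega\Pi\big(Y_\mu(z(x,\omega)),b_\mu(z(x,\omega))\big)\,p(x,\omega)\rho(\omega)\,d\omega. \tag{10}$$
Here $\Pi$ is a monomial, all $\omega$-derivatives of $p$ are jointly continuous, and neither $\Pi$ nor $p$ depends on $\mu\ge0$. Lemma 3.1(a) now gives (a).

For (b), apply Lemma 3.2 to (10) with $\zeta=z(x,\cdot)$, and fix $K$. For large $N$, Lemma 3.3 cancels all of the finitely many terms of the expansion. What remains is at most
$$C\sum_i|c_i|\mu_i^K=O(N^{-\sigma K/8}).$$
As $K$ is arbitrary, (b) follows.

For (c), fix $x_0\in X$. Near each point of $\operatorname{supp}\rho$, the map $z(x,\cdot)$ together with $m-n$ suitable coordinates of $\omega$ is a coordinate system, for all $x$ near $x_0$. Take a finite partition of unity on $\operatorname{supp}\rho$, change variables, and integrate out those $m-n$ coordinates. Then (10) becomes
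$$\int_Z\Pi(Y_\mu(z),b_\mu(z))\,p_x(z)\,dz .$$
The cube $Z$ is fixed, and $p_x$ is smooth, with every $C^r$ norm bounded uniformly for $x$ near $x_0$. Apply Lemma 3.2 with $\zeta$ the identity. Its constants do not depend on $x$, so the argument for (b) is uniform near $x_0$. Compactness of $X$ completes the proof. ∎

## 4. Convergence analysis

Theorem 3.4(b) concerns a fixed point, whereas the solutions of (8) move with $N$. The following condition closes this gap.

**Definition 4.1.** A stationary point $x^*$ of (1) is *regular* if at least one of the following holds.

**(R1)** For almost every $\omega$, the matrix $P_\mu(z)$ has a limit as $(z,\mu)\to(z(x^*,\omega),0^+)$. In addition, there is $\kappa>0$ with $\|x-x^*\|\le\kappa\operatorname{Res}(x)$ for all $x\in S$ near $x^*$.

**(R2)** The matrix
$$W=\mathbb E\big[\Phi'(g)\,T(x^*,\omega,H)+2(1-\lambda)\nabla_xg\,\nabla_xg^\top\big],$$
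with $g$, $\nabla_xg$ and $H$ evaluated at $(x^*,\omega)$, is positive definite.

**Remark 4.2.** The second part of (R1) is the usual local error bound. The first part follows from standard strict complementarity conditions. To see this, let $A=\operatorname{diag}(a_1,\dots,a_l)$.

Suppose the projection of $\bar z$ satisfies the linear independence constraint qualification and strict complementarity. The implicit function theorem for the perturbed KKT system [9] then extends $Y_\mu(z)$ smoothly to $(\bar z,0)$, so the limit exists.

For polyhedra, linear independence is unnecessary. Outside finitely many hyperplanes, $\bar z$ is the sum of a relative interior point of a face and a relative interior point of its $G$-normal cone. For $z$ near $\bar z$, the active set is constant and its multipliers can be chosen bounded away from zero. Inequality (3) then gives $a_i(Y_\mu)=O(\mu)$ for active $i$. Hence $\mu/a_i(Y_\mu)^2$ tends to infinity for active $i$ and to zero for the others. It follows that $(I+\mu\nabla^2\tilde B)^{-1}$ converges to the orthogonal projector onto the directions of the face.

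Condition (R2) requires no strict complementarity.

**Lemma 4.3.** *If $x^*$ is regular, there are $\delta,C>0$ such that, for all large $N$, every stationary point $x^N$ of (8) with $\|x^N-x^*\|\le\delta$ satisfies*
$$\|x^N-x^*\|\le C\varepsilon_N(x^*).$$

**Proof.** Put $e_N=\nabla\theta^N-\nabla\theta$. We use the identity
$$\nabla_x^2\Phi(g_\mu)=\Phi'(g_\mu)\nabla_x^2g_\mu+2(1-\lambda)\nabla_xg_\mu\nabla_xg_\mu^\top. \tag{11}$$

Suppose (R1) holds. By (5), (6), (11) and dominated convergence, $\nabla^2\theta_\mu(x)$ tends to a matrix $W_*$ as $(x,\mu)\to(x^*,0^+)$. Let $\epsilon=1/(6\kappa)$. Choose $\delta$ so small that the error bound holds on the $\delta$-ball about $x^*$, and that $\|\nabla^2\theta_\mu-W_*\|\le\epsilon$ there for $\mu\le\delta$.

Letting $\mu\to0$ shows that $\nabla\theta(x)-W_*x$ is $\epsilon$-Lipschitz on this ball. By (9) and Lemma 3.3, $\nabla\theta^N(x)-W_*x$ is $2\epsilon$-Lipschitz there for large $N$. So $e_N$ is $3\epsilon$-Lipschitz. Stationarity of $x^N$ gives $\operatorname{Res}(x^N)\le\|e_N(x^N)\|$, and therefore
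$$\|x^N-x^*\|\le\kappa\|e_N(x^*)\|+\tfrac12\|x^N-x^*\|.$$
This proves the assertion under (R1).

Suppose (R2) holds. As $(x,\mu)\to(x^*,0^+)$, the factor $\Phi'(g_\mu(x,\omega))$ converges uniformly in $\omega$ to $\Phi'(g(x^*,\omega))\ge0$. The last term of (6) is bounded and positive semidefinite. Hence (11) gives $\nabla^2\theta_\mu(x)\succeq W-o(1)I$. So there are $c,\delta>0$ with $\nabla^2\theta_\mu\succeq2cI$ on the $\delta$-ball for $\mu\le\delta$.

These Hessians are uniformly bounded, and the sum of the negative $c_i$ tends to zero by Lemma 3.3. By (9), $\nabla^2\theta^N\succeq cI$ on the ball for large $N$. Stationarity of $x^N$ and $x^*$ now yields
$$c\|x^N-x^*\|^2\le\big(\nabla\theta^N(x^N)-\nabla\theta^N(x^*)\big)^\top(x^N-x^*)\le-e_N(x^*)^\top(x^N-x^*).$$
The Cauchy–Schwarz inequality completes the proof. ∎

In the next two theorems, $N$ may run through any infinite set of positive integers.

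### 4.1. Limiting behavior of optimal solutions

**Theorem 4.4.** *Assume (A1)–(A3), and let $x^N$ be optimal solutions of (8) lying in a compact set $X\subseteq S$.*

*(a) Every accumulation point of $\{x^N\}$ belongs to $S^*$.*

*(b) If every accumulation point is regular, then*
$$\operatorname{dist}(x^N,S^*)+|\theta^N(x^N)-\theta^*|=O(N^{-\infty}).$$

*(c) If (N) holds on $X$, then, without any regularity condition,*
$$\theta(x^N)-\theta^*+|\theta^N(x^N)-\theta^*|=O(N^{-\infty}).$$

**Proof.** (a) For $y\in S$ we have $\theta^N(x^N)\le\theta^N(y)$. Pass to the limit along a convergent subsequence, using Theorem 3.4(a) on $X\cup\{y\}$.

(b) The set of accumulation points is compact. Cover it by finitely many open balls from Lemma 4.3, with centers $x_1^*,\dots,x_J^*\in S^*$. For large $N$, the point $x^N$ lies in one of these balls, say the one about $x_j^*$. It is stationary for (8), so Lemma 4.3 and Theorem 3.4(b) give
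$$\|x^N-x_j^*\|\le C\max_{i\le J}\varepsilon_N(x_i^*)=O(N^{-\infty}).$$
The functions $\theta^N$ are uniformly Lipschitz on these balls. Hence
$$|\theta^N(x^N)-\theta^*|\le C\|x^N-x_j^*\|+\varepsilon_N(x_j^*)=O(N^{-\infty}).$$

(c) Let $x^*\in X$ be an accumulation point, and put $\bar\varepsilon_N=\sup_X\varepsilon_N$. By (a),
$$\theta^*\le\theta(x^N)\le\theta^N(x^N)+\bar\varepsilon_N\le\theta^N(x^*)+\bar\varepsilon_N\le\theta^*+2\bar\varepsilon_N .$$
Now apply Theorem 3.4(c). ∎

If $S$ is bounded, the required solutions always exist. If only $S^*$ is nonempty and bounded, one may minimize $\theta^N$ over the intersection of $S$ with a closed ball containing $S^*$ in its interior. The same proof applies, since these minimizers eventually lie in the interior of the ball.

### 4.2. Limiting behavior of stationary points

Let $\Sigma$ be the set of stationary points of (1).

**Theorem 4.5.** *Assume (A1)–(A3), and let $x^N$ be stationary points of (8) lying in a compact set $X\subseteq S$.*

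*(a) Every accumulation point of $\{x^N\}$ belongs to $\Sigma$.*

*(b) If every accumulation point is regular, then $\operatorname{dist}(x^N,\Sigma)=O(N^{-\infty})$.*

*(c) If (N) holds on $X$, then $\operatorname{Res}(x^N)=O(N^{-\infty})$.*

**Proof.** For $y\in S$ we have $\nabla\theta^N(x^N)^\top(y-x^N)\ge0$. Theorem 3.4(a) allows passage to the limit, which proves (a). Part (b) follows from the covering argument of Theorem 4.4(b), with centers in $\Sigma$. Part (c) follows from $\operatorname{Res}(x^N)\le\varepsilon_N(x^N)$ and Theorem 3.4(c). ∎

Under (N), any Hölder error bound on $X$ turns part (c) of either theorem into an $O(N^{-\infty})$ bound on the distance, whatever its exponent.

For affine problems with a nonlinear perturbation, regularity can be checked from the data.

**Corollary 4.6.** *Assume (A1)–(A3), $\lambda>0$ and*
$$F(x,\omega)=M(\omega)x+q(\omega)+Q(x,\omega),\qquad M(\omega)+M(\omega)^\top\succ\alpha G\quad(\omega\in\Omega).$$
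*Suppose either that $Q=0$, or that $S$ is bounded and the first two $x$-derivatives of $Q$ are sufficiently small on $S\times\Omega$. Then every stationary point of (1) is regular. Hence the rates of Theorems 4.4(b) and 4.5(b) hold for all bounded sequences of optimal solutions and stationary points of (8), respectively.*

**Proof.** By compactness, $M+M^\top-\alpha G\succeq2cI$ on $\Omega$ for some $c>0$. If $Q=0$, this matrix equals $T$. In the other case $\|x-H\|\le\operatorname{diam}S$, so $T(x,\omega,H)\succeq cI$ on $S\times\Omega$ when the derivatives of $Q$ are small. Since $\Phi'(g)\ge\lambda$ on $S$, we obtain $W\succeq\lambda cI$, which is (R2). ∎

### 4.3. A lower bound for the unmodified approximation

Let $n=1$, $S=[0,\infty)$, $\alpha=G=\lambda=1$ and $\rho=1$. Write $\xi$ for the first coordinate of $\omega$, and consider
$$F_a(x,\omega)=2x-\xi-a,\qquad a\in[0,1/2].$$
Every one of these problems satisfies the hypotheses of Corollary 4.6. Let $x^*(a)$ be its WERM solution.

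**Proposition 4.7.** *For each $N$, choose any $N$ nodes in $\Omega$ and nonnegative weights, not all zero, independently of $a$. Let $\bar x^N(a)$ solve (2). Then, for almost every $a\in[0,1/2]$,*
$$\limsup_{N\to\infty}N^2|\bar x^N(a)-x^*(a)|>0 .$$

**Proof.** Here
$$g=\tfrac32x^2-x(\xi+a)+\tfrac12(\xi+a-x)_+^2 ,$$
which is strongly convex in $x$. Solving $\theta'(x)=0$ gives $x^*(a)=a+4-\sqrt{14+4a}$. Thus $(x^*)''\ge1/16$ on $[0,1/2]$.

We may normalize the weights to have sum one. The derivative of the objective of (2) at $x=0$ is nonpositive, so $\bar x^N$ is its unique zero. With $t=\bar x^N-a$, this means
$$2a=\sum_jw_j\xi_j+\sum_jw_j(\xi_j-t)_+-3t .$$
The right side is strictly decreasing and piecewise affine in $t$, with at most $N$ breakpoints. So $\bar x^N(a)$ is piecewise affine with at most $N+1$ pieces.

On each piece, $x^*-\bar x^N$ has second derivative at least $1/16$. The subset of the piece where $|x^*-\bar x^N|\le\eta$ therefore has measure at most $C\sqrt\eta$, with $C$ absolute. Consequently
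$$E_{N,\epsilon}=\{a:|\bar x^N(a)-x^*(a)|\le\epsilon N^{-2}\}$$
has measure at most $2C\sqrt\epsilon$. By Fatou's lemma, so does $\liminf_NE_{N,\epsilon}$. Every $a$ for which the error is $o(N^{-2})$ belongs to this set for all $\epsilon>0$. Such $a$ form a null set. ∎

## 5. Conclusions

Direct cubature of the WERM objective has limited order, because it keeps the kinks of the projection. For data satisfying (A1) and (A2), barrier smoothing and problem-independent extrapolation remove this limit at a sublogarithmic number of subproblems per node. The solution error decays faster than every power of $1/N$ at regular limit points. Under nondegenerate noise, so do the value error and the stationarity residual.

These results are asymptotic. The constants depend on the problem and the dimension, and the parameters in (8) were chosen for the proof rather than for practical efficiency. No rate of infinite order is claimed for the solutions when both regularity and (N) fail.
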